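\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Assortment Optimization with Repeated Exposures and\\ Patience Costs: A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Tang and Yuan on assortment optimization under the cascade multinomial logit model. The theorem states that their algorithm ACME converts a $\kappa$-approximation for an auxiliary problem with threshold $\rho$ into a $\kappa\rho(1-\rho)/2$-approximation for revenue maximization. The original proof truncates an optimal solution and bounds the discarded part by the optimum itself. We replace this step with one averaging identity: a single uniform random number selects a window of stages, and each stage is selected with probability exactly $1-\rho$ times its reachability. We also solve the auxiliary problem by one dynamic program that needs no guessing. Together these recover the full guarantee of Tang and Yuan under their assumptions.
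\end{abstract}

\section{Introduction}

In this paper, we revisit the sequential assortment problem of \citet{TY20}. A platform fills $m$ stages of bounded capacity with products, and may show a product more than once. A consumer moves through the stages until she buys something or her random patience budget runs out. The algorithm of Tang and Yuan, ACME, compares the best one-stage assortment with a $\kappa$-approximate solution to an auxiliary problem, in which patience appears as a constraint with threshold $\rho\in[0,1]$. Their main theorem (Theorem~1 there) gives ACME the ratio $\kappa\rho(1-\rho)/2$. Combined with a dynamic program, it yields the ratio
\begin{equation}\label{eq:TY}
\frac{\rho(1-\rho)(1-\epsilon(1+\epsilon))}{2(1+\epsilon(1+\epsilon))^2}
\end{equation}
for every $\epsilon>0$, in polynomial time when $m$ is fixed. We prove both statements. The argument is simpler in three respects:

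1. We use \textbf{averaging in place of truncation}. The central lemma of the original proof shows that an optimal solution keeps a $1-\rho$ fraction of its revenue when its hard-to-reach stages are cut off. We need no such lemma. Instead we write $1-\rho$ times the revenue of an arbitrary assortment as an exact average over windows of stages, and bound each window.

2. We need \textbf{only one comparison between assortments}. The original proof has one calculation for the shifted tail of the optimum and another for the stage at the cut. We use only the observation that a stage earns at least as much when the earlier stages are deleted. This observation does not involve patience.

3. We solve the auxiliary problem \textbf{without guessing}. The original dynamic program guesses $2m$ quantities, then rescales the input and fills a table for each guess. We make one pass over the products and round the running sums.

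We state the ratio as $\kappa\rho(1-\rho)/(1+\kappa\rho)$, which is at least $\kappa\rho(1-\rho)/2$. This small gain can also be extracted from the last step of the original proof; our contribution is the argument.

\paragraph{Related Works}
The model extends the multinomial logit model with impatient customers of \citet{Gao21}, and Lemma~\ref{lem:rev} below is the analogue of their Theorem~2.1. The only earlier proof of the main theorem known to us is that of \citet{TY20}. Its plan, to truncate and then solve a knapsack-type problem, also appears in \citet{TY19} and goes back to \citet{KM08}. From these works we keep the algorithm and the idea of treating one last stage separately. The monotonicity behind our Lemma~\ref{lem:window} is also present in the calculations of \citet{TY20}. Random thresholds are a standard tool in approximation algorithms, and averaging over the position of a window is reminiscent of the shifting technique of \citet{HM85}. The original dynamic program builds on \citet{DGZ14}. Ours is an instance of the classical trimming of the state space \citep{IK75,Woe00}, and we prove it directly.

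\section{Cascade Multinomial Logit Model and Problem Formulation}

We write $[j]=\{1,\dots,j\}$. The model is that of \citet{TY20}, expressed with sets rather than binary variables.

\subsection{Cascade Multinomial Logit Model}

There are $n$ products and $m$ stages. Product $i$ has revenue $r_i\ge0$ and patience cost $c_i\ge0$. Its $k$-th exposure has a Gumbel utility $U_{i,k}$ with location $\mu_{i,k}$ and scale $1$, and we put $\beta_{i,k}=e^{\mu_{i,k}}$. The outside option has a Gumbel utility $U_0$ with location $0$ and scale $1$. The patience budget is a random variable $B\ge0$, and $F(q)=\Pr[B\ge q]$. Thus $F$ is nonincreasing and $F(0)=1$. All these random variables are independent.

On viewing a stage, the consumer buys its best product if that product beats $U_0$. If none does, she proceeds to the next stage provided that the total cost of what she has viewed is at most $B$.

\subsubsection{Feasible Assortment}

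A feasible assortment is a sequence $S=(S_1,\dots,S_m)$ of subsets of $[n]$, each of size at most $d$, in which each product occurs at most $w$ times. We may assume $d\le n$. Let $\mathcal X$ be the set of feasible assortments, and let $c(S)=\sum_t\sum_{i\in S_t}c_i$.

The \emph{window} $S[s,t]$ is the assortment that shows $S_s,\dots,S_t$ in its first stages and nothing afterwards. It is feasible whenever $S$ is. For $t=s-1$ it is the empty assortment.

\subsubsection{Choice Probabilities and Expected Revenue}

Given $S\in\mathcal X$, let $k_t(i)$ count the occurrences of $i$ in $S_1,\dots,S_t$, and define
\begin{equation}\label{eq:VRW}
V_t=\sum_{i\in S_t}\beta_{i,k_t(i)},\qquad
R_t=\sum_{i\in S_t}r_i\beta_{i,k_t(i)},\qquad
W_t=\sum_{z=1}^tV_z=\sum_{i=1}^n\sum_{k=1}^{k_t(i)}\beta_{i,k}.
\end{equation}
The \emph{value} and the \emph{reachability} of stage $t$ are, respectively,
\[
a_t=\frac{R_t}{(1+W_{t-1})(1+W_t)}\ge0,\qquad \phi_t=F\bigl(c(S[1,t-1])\bigr).
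\]
We write $a_t(S)$, $V_t(S)$ and so on when the assortment needs to be named. The next formula is the starting point of both the original proof and ours. We derive it for completeness.

\begin{lemma}[Expected Revenue]\label{lem:rev}
The expected revenue of $S\in\mathcal X$ is $f(S)=\sum_{t=1}^m\phi_ta_t$.
\end{lemma}

\begin{proof}
The variables $e^{-U_{i,k}}$ and $e^{-U_0}$ are exponential with rates $\beta_{i,k}$ and $1$. Conditioning on $e^{-U_0}=y$ shows that $i\in S_t$ is bought in stage $t$ with probability
\[
\phi_t\int_0^\infty e^{-y}\,e^{-yW_{t-1}}\bigl(1-e^{-yV_t}\bigr)\frac{\beta_{i,k_t(i)}}{V_t}\,dy
=\frac{\phi_t\,\beta_{i,k_t(i)}}{(1+W_{t-1})(1+W_t)}.
\]
Multiply by $r_i$ and sum over $i$ and $t$.
\end{proof}

\subsection{Two Assumptions}

We keep the two assumptions of \citet{TY20}, writing the first without conditional probabilities.

\begin{assumption}\label{as:F}
$F(q_1+q_2)\le F(q_1)F(q_2)$ for all $q_1,q_2\ge0$.
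\end{assumption}

\begin{assumption}\label{as:beta}
$\beta_{i,1}\ge\beta_{i,2}\ge\dots\ge\beta_{i,w}$ for every product $i$.
\end{assumption}

\subsection{Problem Formulation}

The platform seeks an optimal solution $S^{opt}$ to the following problem.
\begin{center}
\fbox{\quad\textbf{P.0}\quad Maximize $f(S)$ over $S\in\mathcal X$.\quad}
\end{center}

\section{Technical Lemma}

Let $g(S)=\sum_{t=1}^m a_t(S)$, the revenue from a consumer with unlimited patience. The following lemma says that a window is worth at least as much on its own as it is inside $S$.

\begin{lemma}\label{lem:window}
For every window $S[s,t]$ of $S\in\mathcal X$, we have $\sum_{z=s}^t a_z(S)\le g(S[s,t])$.
\end{lemma}

\begin{proof}
Let $s\le z\le t$. Deleting the stages after $t$ does not affect $a_z$. Deleting the stages before $s$ can only lower the counts $k_{z-1}(i)$ and $k_z(i)$. Hence $R_z$ can only rise, by Assumption~\ref{as:beta}, while $W_{z-1}$ and $W_z$ can only fall, by the last expression in \eqref{eq:VRW}. So no remaining stage loses value.
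\end{proof}

\section{Approximate Solution}

Fix $\rho\in[0,1]$. The auxiliary problem and the algorithm are those of \citet{TY20}.\footnote{Their constraint (C1) is printed with $x^{opt}$ in place of the decision variable. We follow the meaning given to it in their text and proof.}
\begin{center}
\fbox{\quad\textbf{P.1}\quad Maximize $g(S)$ over $S\in\mathcal X$ subject to $F(c(S))\ge\rho$.\quad(C1)\quad}
\end{center}
Let $S^*$ be optimal for \textbf{P.1}. For $\kappa\in[0,1]$, a feasible solution $S'$ to \textbf{P.1} is \emph{$\kappa$-approximate} if $g(S')\ge\kappa g(S^*)$.

\medskip
\noindent\textbf{Description of ACME.}
\begin{enumerate}
\item Compute a $\kappa$-approximate solution $S'$ to \textbf{P.1}.
\item Compute an assortment $S''$ of largest revenue among those that use only the first stage.
\item Output whichever of $S'$ and $S''$ has the larger revenue $f$.
\end{enumerate}

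\begin{theorem}\label{thm:main}
For all $\rho,\kappa\in[0,1]$, the revenue $A=\max\{f(S'),f(S'')\}$ of ACME satisfies
\[
A\ \ge\ \frac{\kappa\rho(1-\rho)}{1+\kappa\rho}\,f(S^{opt})\ \ge\ \frac{\kappa\rho(1-\rho)}{2}\,f(S^{opt}).
\]
\end{theorem}

\begin{proof}
Take any $S\in\mathcal X$. Draw $u$ uniformly from $(0,1]$ and select the stages
\[
I=\{z\in[m]:\ \rho\phi_z\le u\le\phi_z\}.
\]
Stage $z$ is selected with probability $(1-\rho)\phi_z$, so
\begin{equation}\label{eq:avg}
(1-\rho)f(S)=\mathbb E\Bigl[\,\sum_{z\in I}a_z\Bigr].
\end{equation}
Suppose that $I$ is nonempty, with first element $s$ and last element $t$. By Assumption~\ref{as:F},
\[
\rho\phi_s\le u\le\phi_t\le\phi_s\,F\bigl(c(S[s,t-1])\bigr).
\]
Since $\phi_s\ge u>0$, the window $S[s,t-1]$ satisfies (C1). The window $S[t,t]$ uses only the first stage, so $f$ and $g$ agree on it. Lemma~\ref{lem:window} now gives
\[
\sum_{z\in I}a_z\le g(S[s,t-1])+g(S[t,t])\le g(S^*)+f(S'').
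\]
The final bound also holds when $I$ is empty, so \eqref{eq:avg} yields
\begin{equation}\label{eq:key}
(1-\rho)f(S)\le g(S^*)+f(S'').
\end{equation}
By (C1), every stage of $S'$ has reachability at least $\rho$. Hence $A\ge f(S')\ge\rho g(S')\ge\kappa\rho\,g(S^*)$. Multiplying \eqref{eq:key} by $\kappa\rho$ gives $\kappa\rho(1-\rho)f(S)\le(1+\kappa\rho)A$, as required.
\end{proof}

It remains to implement ACME. Step~2 maximizes $\sum_{i\in Q}r_i\beta_{i,1}/(1+\sum_{i\in Q}\beta_{i,1})$ over sets $Q\subseteq[n]$ with $|Q|\le d$. \citet{RSS10} solve this problem exactly in polynomial time. As in the original paper, their result is needed only for the running time of this step. For Step~1, Lemmas~\ref{lem:time} and~\ref{lem:dp} below provide $\kappa=e^{-\epsilon}$.

\begin{corollary}
For every $\rho\in[0,1]$ and $\epsilon>0$, ACME can be implemented with approximation ratio $e^{-\epsilon}\rho(1-\rho)/(1+\rho)$, which is at least \eqref{eq:TY}. For fixed $m$, given access to the values of $F$, it runs in time polynomial in the input size and $1/\epsilon$.
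\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\kappa=e^{-\epsilon}$, and note that $1+\kappa\rho\le1+\rho\le2$ and
\[
e^{-\epsilon}\ge\max\{0,1-\epsilon\}\ge\frac{1-\epsilon(1+\epsilon)}{(1+\epsilon(1+\epsilon))^2}.\qedhere
\]
\end{proof}

At $\rho=\sqrt2-1$ the ratio is $(3-2\sqrt2)e^{-\epsilon}>0.171\,e^{-\epsilon}$, whereas \eqref{eq:TY} is always below $1/8$.

\subsection{A Dynamic Programming based Solution to P.1}

Let $\alpha=1+\epsilon/(3d)$. For $x>0$, let $\langle x\rangle$ be the least integer power of $\alpha$ that is at least $x$, and put $\langle0\rangle=0$.

Every assortment can be built by placing the products $1,\dots,n$ in this order, where a \emph{placement} of a product is the set of at most $w$ stages that show it. During this process each stage carries a triple $(l,v,p)$, initially $(0,0,0)$. When the stage receives the $k$-th exposure of product $j$, we update
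\[
(l,v,p)\ \longleftarrow\ \bigl(l+1,\ \langle v+\beta_{j,k}\rangle,\ \langle p+r_j\beta_{j,k}\rangle\bigr).
\]
The \emph{label} of the assortment is the resulting list $(l_t,v_t,p_t)_{t\in[m]}$. A stage of a feasible assortment is updated at most $d$ times, and each rounding multiplies by a factor between $1$ and $\alpha$. Therefore
\begin{equation}\label{eq:round}
l_t=|S_t|,\qquad V_t\le v_t\le\alpha^dV_t,\qquad R_t\le p_t\le\alpha^dR_t.
\end{equation}

The dynamic program starts with the list $L_0$ containing only the empty assortment. For $j=1,\dots,n$, it extends each member of $L_{j-1}$ by every placement of $j$ that respects the capacities, including the empty placement. It then forms $L_j$ by keeping, for each label that occurs, one extension of least cost $c$. Its output $S'$ maximizes $g$ among the members of $L_n$ that satisfy (C1).

Let $\Gamma$ be the largest ratio between two of the numbers $\beta_{i,k}$ or between two of the positive numbers $r_i\beta_{i,k}$. Put
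\[
K=d+2+\log_\alpha(d\Gamma)=O\bigl(d(1+1/\epsilon)\log(2d\Gamma)\bigr).
\]

\begin{lemma}\label{lem:time}
The dynamic program examines at most $n\,\bigl(2(d+1)K^2\bigr)^m$ extensions. For fixed $m$, its running time is thus polynomial in the input size and $1/\epsilon$.
\end{lemma}

\begin{proof}
By \eqref{eq:round}, a nonzero $v_t$ is a power of $\alpha$ in a fixed interval whose endpoints have ratio at most $\alpha^dd\Gamma$. The same holds for $p_t$. Each therefore takes at most $K$ values, and $|L_j|\le((d+1)K^2)^m$. Each of the $n$ products has at most $2^m$ placements.
\end{proof}

\begin{lemma}\label{lem:dp}
The output $S'$ is an $e^{-\epsilon}$-approximate solution to \textbf{P.1}.
\end{lemma}

\begin{proof}
When product $j$ is added to an assortment, the old label and the placement determine the new label, the added cost, and whether the capacities are respected. By induction on $j$, for every feasible assortment of products from $[j]$, the list $L_j$ therefore contains an assortment with the same label and no greater cost.

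Let $T\in L_n$ be this assortment for $S^*$. It satisfies (C1) because $F$ is nonincreasing. Since $T$ and $S^*$ have the same label, \eqref{eq:round} gives $R_t(T)\ge\alpha^{-d}R_t(S^*)$ and $1+W_t(T)\le\alpha^d(1+W_t(S^*))$ for all $t$. Hence $a_t(T)\ge\alpha^{-3d}a_t(S^*)$, and
\[
g(S')\ge g(T)\ge\alpha^{-3d}g(S^*)\ge e^{-\epsilon}g(S^*).\qedhere
\]
\end{proof}

\section{Conclusion}

We have derived the guarantee for ACME from the averaging identity \eqref{eq:avg}, using each of the two assumptions once. Theorem~\ref{thm:main} holds for any number of stages. As in \citet{TY20}, only the algorithm for \textbf{P.1} takes time exponential in $m$, so a faster algorithm for that problem would carry over directly to \textbf{P.0}.

\end{document}
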